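# Sharp Stability of Maximal Gauge Symmetry in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two generic attention layers that compute the same function differ only by head-wise changes of basis and a permutation of heads. We prove the optimal quantitative form of this maximality theorem for causal pre-norm Transformers of any depth $L$. Suppose that one logit of two models agrees to within $\varepsilon$ on average, over sequences of at least $4+\log_2L$ tokens. Then in every layer their heads agree to order $\varepsilon^{1/(2r-1)}$ in a gauge-invariant distance, where $r\le h$ bounds how many heads of one layer can coincide. If the heads of a layer are $\Delta$-separated, the distance to the gauge orbit is $O(\varepsilon/\Delta^{2r-1})$. Both exponents are optimal. Neither depends on the depth or on coincidences between different layers. The bounds are uniform on compact sets of full-rank parameters without a vanishing attention layer. They allow rotary positions, biases, LayerNorm, shared keys and values, and arbitrary analytic feed-forward networks. They also give the exact minimax rate $N^{-1/(4r-2)}$ for estimating the heads.

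## 1 Introduction

A symmetry theorem describes the parameters that realize exactly the same function. Models that are distilled, merged or fitted to data agree only approximately. To compare their weights, one must know whether nearly equal functions come from nearly gauge-equivalent parameters, and at what rate.

Our starting point is Theorem 3.6 of Anonymous (n.d.), which identifies the gauge group of a generic attention layer as $G_{\max}=(\mathrm{GL}(d_k)^h\times\mathrm{GL}(d_v)^h)\rtimes S_h$. The strongest extension known to us is due to Konda (2026b), who proves exact generic identifiability of LLaMA-style decoders and leaves stability untreated. This paper determines the stability exponent at every depth, including at the singular parameters where heads collide.

The main obstacle is the interaction between layers. On inputs of large norm, a pre-norm network acts to first order as one layer with $Lh$ heads. Heads from different layers can then collide or cancel. We instead send only the last token to infinity. That token passes through the network unchanged, while each layer shows it a different state of the finite context. This separates the layers even when they contain identical heads. Carrying out the separation modulo ideals of analytic functions turns it into an inequality with no loss of exponent.

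**Our Contributions.** (1) **Stable maximality at every depth.** A single scalar output controls all attention layers with exponent $1/(2r-1)$ (Theorem 3.2). (2) **Optimality.** The exponent cannot be improved for any $L$, $h$ and $r\le h$, even if the whole output is observed (Theorem 3.3). (3) **Architectural variants.** If the output projections have full row rank and the last hidden state is observed, the optimal exponent is $1/r$ (Theorem 4.1). Grouped-query attention is stable modulo its smaller gauge group (Corollary 4.2). (4) **Estimation.** We obtain the minimax rate with no logarithmic loss (Corollary 5.1).

## 2 Decoder Architecture and Mathematical Framework

### 2.1 Attention and Residual Blocks

Tokens are row vectors in $\mathbb R^d$ with $d\ge2$, and $S$ is the unit sphere. Fix $R\in\mathrm O(d_k)$. Canonical attention has $R=I$, and for RoPE, $R$ is the rotation by one position. At lag $\tau$, head $a$ has score
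$$s^a_\tau(z,y)=(zW_Q^a+b_Q^a)\,R^\tau\,(yW_K^a+b_K^a)^\top/\sqrt{d_k}.$$
Put $B^a_\tau=W_Q^aR^\tau (W_K^a)^\top/\sqrt{d_k}$ and $V^a=W_V^aW_O^a$. Layer $l$ has $h$ heads and computes
$$\mathrm{MHA}_l(Y)_t=b_l+\sum_{a\in l}\sum_{j\le t}\operatorname{softmax}_j\big(s^a_{t-j}(y_t,y_j)\big)\,y_jV^a .$$

Let $\mathcal N(x)=x/\sqrt{|x|^2+\kappa}$ with $\kappa>0$. Block $l$ applies $X\mapsto X+\mathrm{MHA}_l(\mathcal N(X))$ and then $x_t\mapsto x_t+f_l(\mathcal N(x_t);\phi_l)$. Here $f_l$ is any real-analytic map of a vector in $\mathbb R^d$ and finitely many parameters $\phi_l$, such as a GELU or SwiGLU network. After $L$ blocks we observe one logit at the last position:
$$F_\theta(X)=\mathcal N(x_n^{\rm out})\,c^\top,\qquad X\in\mathbb R^{n\times d}.$$
The parameter $\theta$ consists of all block parameters and $c$.

Normalization gains and offsets are absorbed into the maps that follow them. LayerNorm takes this form after restricting the residual stream to the mean-zero hyperplane. The block stacks of GPT-2 and LLaMA are therefore included.

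### 2.2 Gauge Invariants

The *score circuit* of head $a$ is the polynomial function
$$M^a(\omega)=s_1^a(z,y)-s_2^a(z,y'),\qquad \omega=(z,y,y')\in\Omega:=S\times S\times S .$$
Score circuits lie in a finite-dimensional space, which we give the supremum norm. The pair $(B_1^a,B_2^a)$ is a linear function of $M^a$, obtained by taking odd parts. Without biases the two are equivalent.

The *head measure* of layer $l$ is $\mu_l(\theta)=\sum_{a\in l}V^a\delta_{M^a}$. We compare head measures in the bounded-Lipschitz norm
$$\|\nu\|_\flat=\sup\Big\{\Big\|\int\varphi\,d\nu\Big\|:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$
This distance remains meaningful when heads merge or split.

### 2.3 Assumptions for Stable Maximality

Fix an input distribution $P$ and a compact set $K$ of parameters. Conditions on parameters are imposed at every point of $K$.

| ID | Statement |
|---|---|
| H1 | $n\ge4+\log_2L$, or $L=1$ and $n\ge3$ |
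| H2 | $P$ has a density on $\mathbb R^{n\times d}$ |
| H3 | $c\ne0$, and $B^a_\tau\ne0$ for every head and $1\le\tau<n$ |
| H4 | If $L\ge2$, then $\mu_l(\theta)\ne0$ for every $l$ |
| H5 | $W_Q^a,W_K^a,W_V^a,(W_O^a)^\top$ have full column rank |

Table 1: Assumptions. H5 is needed only where stated.

Full-rank queries and keys imply the condition on $B_\tau^a$. Assumption H4 cannot be dropped, because a block that acts as the identity can be moved to another depth.

The *multiplicity* $r\le h$ of $K$ is the largest number of heads of one layer that have the same score circuit at some point of $K$. Heads in different layers may coincide freely.

## 3 Stable Maximality of the Gauge Group

**Definition 3.1 (Gauge distance and separation).** Let $\mathcal C_R$ be the commutant of $R$ in $\mathrm{GL}(d_k)$. The group $G=(\mathcal C_R^h\times\mathrm{GL}(d_v)^h)\rtimes S_h$ permutes the heads of a layer and acts on each by
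$$(W_Q,W_K,W_V,W_O)\mapsto(W_QA,\ W_KA^{-\top},\ W_VC,\ C^{-1}W_O).$$
For $R=I$ it is $G_{\max}$. Let $D_l(\theta,\theta')$ be the Euclidean distance from the projection matrices of layer $l$ of $\theta'$ to the $G$-orbit of those of $\theta$. Let $\Delta_l(\theta)$ be the minimum of $1$ and all $\|M^a-M^b\|$ over distinct heads $a,b$ of layer $l$.

A *test function* is a measurable $\psi:\mathbb R^{n\times d}\to[-1,1]$ with bounded support. For a finite family $\Psi$ of test functions, put
$$\varepsilon(\theta,\theta')=\max_{\psi\in\Psi}\Big|\int(F_\theta-F_{\theta'})\psi\,dP\Big|\ \le\ \|F_\theta-F_{\theta'}\|_{L^1(P)} .$$

**Theorem 3.2 (Stable maximality).** *Assume H1–H4, and let $K$ have multiplicity $r$. There are a finite family $\Psi$ and a constant $C$ such that, for all $\theta,\theta'\in K$ and every layer $l$,*
$$\|\mu_l(\theta)-\mu_l(\theta')\|_\flat\le C\,\varepsilon(\theta,\theta')^{1/(2r-1)} .\tag{1}$$
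*If H5 also holds and $\Delta_l(\theta)>0$, then*
$$D_l(\theta,\theta')\le C\,\frac{\varepsilon(\theta,\theta')}{\Delta_l(\theta)^{2r-1}} .\tag{2}$$

*Proof sketch.* Group the heads of both models by the attention pattern that they present to a token at infinity. Different groups have coprime softmax denominators, so they cannot cancel. No group contains heads of different depths. The moments of each cluster of colliding heads therefore lie in the ideal generated by the output differences, which makes them $O(\varepsilon)$. A cluster has at most $2r$ heads, and interpolation gives the exponent. *Full proof in Appendices A–C.*

In particular, the exponent $1/(2h-1)$ is valid at every depth. The bounds are Lipschitz when no two heads of one layer collide on $K$.

**Theorem 3.3 (Optimality).** *Let $d_k,d_v\le d$, $1\le r\le h$ and $1\le l\le L$. There is a compact set $K$ of multiplicity $r$, satisfying H3–H5, that contains pairs $\theta_\delta,\theta'_\delta$ with the following properties as $\delta\downarrow0$.*

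1. *The final residual streams and the logits differ by $O(\delta^{2r-1})$, uniformly in $X$.*
2. *$\|\mu_l(\theta_\delta)-\mu_l(\theta'_\delta)\|_\flat\ge\delta/C$.*
3. *If $r\ge2$, then $\Delta_l(\theta_\delta)\asymp\delta$ and $D_l(\theta_\delta,\theta'_\delta)\ge1/C$.*

*Hence $2r-1$ cannot be decreased in (1), nor in (2) when $r\geq 2$.* Proof in Appendix D.1.

**Corollary 3.4 (One attention layer).** *Let $L=1$ and $n\ge3$. Theorem 3.2 remains true if $F_\theta(X)$ is replaced by the last row of $\mathrm{MHA}(X)$, with no normalization or residual connection. This row is the same with or without a causal mask.* Proof in Appendix D.2.

At $\varepsilon=0$ and $R=I$, bound (2) recovers maximality of $G_{\max}$ for distinct full-rank heads. The stratum of Anonymous (n.d.) also contains layers with coinciding heads. Their fibers can be larger than orbits, as the construction for Theorem 3.3 shows at $\delta=0$. Bound (1) covers these points too.

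## 4 Architectural Extensions

### 4.1 Independent Output Projections

The extremal heads of Theorem 3.3 write into a common subspace. Excluding this roughly doubles the exponent.

**Theorem 4.1.** *Assume H1–H5. Suppose that on $K$ the stacked matrix $W_O\in\mathbb R^{hd_v\times d}$ of each layer has full row rank. Define $\varepsilon$ using the vector $x_n^{\rm out}$ in place of $F_\theta$. Then (1) and (2) hold with $r$ in place of $2r-1$. This value is optimal in the sense of Theorem 3.3.* Proof in Appendix D.3.

### 4.2 Head Sharing

**Corollary 4.2.** *Suppose that the heads share $(W_K,W_V)$ in $g$ groups of equal size. Suppose also that on $K$ different groups of a layer have different column spaces of $W_V$. Then the orbit bounds of Theorems 3.2 and 4.1 hold for the subgroup $(\mathcal C_R^g\times\mathrm{GL}(d_v)^g)\rtimes(S_{h/g}\wr S_g)$ that preserves the sharing.* Proof in Appendix D.4.

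## 5 Implications for Estimation

**Corollary 5.1 (Minimax rate).** *Assume H1–H4, with $P$ known. Observe $N$ independent pairs $(X_i,Y_i)$, where $X_i\sim P$ and $Y_i$ is $F_\theta(X_i)$ plus independent standard Gaussian noise. Some estimator $\hat\theta$ satisfies*
$$\sup_{\theta\in K}\ \mathbb E\max_l\|\mu_l(\hat\theta)-\mu_l(\theta)\|_\flat=O\big(N^{-1/(4r-2)}\big).$$
*On the set $K$ of Theorem 3.3, no estimator has a smaller order of risk.* Proof in Appendix D.5.

## 6 Related Work

For one layer with distinct heads, Tran et al. (2025) proved maximality of the gauge group. Tran et al. (2026) treated RoPE, and Nguyen & Montúfar (2026) treated grouped queries. Henry et al. (2025) studied deep attention without softmax, and Konda (2026a) studied deep single-head attention with it. Kim & Kim (2026) give a conditional, local stability bound for recovering one layer.

The closest work is Konda (2026b). It identifies generic bias-free SwiGLU decoders. It also identifies their sublayers when $n\ge3d_k+1$ and each block has a head whose pattern occurs in no other block. We take from it the description of a layer by a head measure, and the use of softmax denominators as primes in a ring of exponentials. The expansion at large input norm appears there and in Lin et al. (2026), who credit it to earlier work. Our results are quantitative, need no distinguished head, and allow biases and general feed-forward maps. Konda's results, in turn, recover feed-forward weights and embeddings and put no genericity condition on the second model.

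The exponent $2r-1$ is classical for finite mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020) and for super-resolution (Batenkov et al., 2021). The interpolation in Appendix C and the moment matching in Appendix D.1 adapt those arguments. Ideals generated by output differences are standard in singular learning theory (Watanabe, 2009). Cârstea (2026) derives Hölder stability from uniqueness for analytic inverse problems, and uses Noetherianity to pass to finitely many measurements. Our new step is Proposition B.3, which bounds the moments of each separate layer of a deep network linearly by the output error.

## 7 Discussion and Future Directions

The exponents are explicit, but the constant $C$ and the family $\Psi$ are not. They depend on the architecture, including its depth, and on $K$ and $P$. Effective constants would be needed to apply the bounds to a given checkpoint.

Our inputs are continuous embeddings, and the deep results use both causality and pre-normalization. Finite vocabularies and deep post-norm encoders are not covered. We make no claim about the parameters $\phi_l$, since an arbitrary analytic family need not be identifiable.

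## 8 Conclusion

Maximality of the attention gauge group is stable under approximation at every depth. The worst-case exponent is set by how many heads can collide inside a single layer. Stacking layers, even identical ones, does not lower it.

## References

Anonymous. Maximal gauge symmetry in Transformer architectures. Manuscript under double-blind review, n.d.

M. F. Atiyah and I. G. Macdonald. *Introduction to Commutative Algebra*. Addison-Wesley, 1969.

D. Batenkov, G. Goldman, and Y. Yomdin. Super-resolution of near-colliding point sources. *Information and Inference*, 10(2), 2021.

C. I. Cârstea. Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354, 2026.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46(6A), 2018.

N. W. Henry, G. L. Marchetti, and K. Kohn. Geometry of lightning self-attention: Identifiability and dimension. *ICLR*, 2025.

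S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026a.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026b.

X. Lin, R. Ma, J. Liu, Y. Chen, H. Yu, A. Wang, and X. Wang. Extracting parameters from deep Transformers. arXiv:2612.10685, 2026.

K. Nguyen and G. Montúfar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.

V.-H. Tran et al. Equivariant neural functional networks for Transformers. *ICLR*, 2025. arXiv:2410.04209.

V.-H. Tran et al. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

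Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4), 2020.

## A Mathematical Framework

### A.1 Tokens at Infinity

Let $\Sigma=\{(y,w)\in\mathbb R^d\times\mathbb R:|y|^2+\kappa w^2=1\}$. The map $x\mapsto(\mathcal N(x),(|x|^2+\kappa)^{-1/2})$ identifies $\mathbb R^d$ with the part $w>0$. A residual update $x\mapsto x+g$ becomes
$$(y,w)\mapsto\frac{(y+wg,\ w)}{\sqrt{|y+wg|^2+\kappa w^2}} .\tag{3}$$
The radicand is positive on all of $\Sigma$, and successive updates add. Each update is an analytic function of the parameters and the current $y$-coordinates. So all normalized states, all updates, and $F_\theta$ extend to the connected manifold $\Sigma^n$, jointly analytically in the input and $\theta$.

A token $(z,0)$ with $z\in S$ is fixed by (3). We call it *frozen*.

Take a context $\xi\in\Sigma^{t-1}$ followed by a frozen token $z$. Let $y_j^a$ be the normalized state of token $j$ as it enters the layer of head $a$. Then $y_t^a=z$, and by causality $y_j^a$ does not depend on $z$ for $j<t$. The output of the head at position $t$ is
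$$H_t^a(\xi,z)=\frac{\sum_{j\le t}e^{q^a_j}\,y_j^aV^a}{\sum_{j\le t}e^{q^a_j}},\qquad q_j^a=s^a_{t-j}(z,y_j^a)-s^a_0(z,z).$$
Each $q_j^a$ is a polynomial in $z$, and $q_t^a=0$.

Now replace token $t$ by $(\sqrt{1-\kappa w^2}\,z,\ w)$, and put $\Pi_z=I-z^\top z$. By (3), its normalized state after any number of blocks is
$$z+w\Big(\sum_aH_t^a(\xi,z)+v(z)\Big)\Pi_z+O(w^2).\tag{4}$$
The sum runs over the heads of those blocks. The term $v(z)$ collects their biases $b_l$ and feed-forward outputs $f_l(z;\phi_l)$. It does not depend on $\xi$.

### A.2 Classes of Heads

Fix a base point $(\bar\theta,\bar\theta')\in K^2$, and consider the $2Lh$ heads of both models together. A bar denotes evaluation at the base point.

For $3\le t\le n$, write $a\sim_tb$ if $\bar q_j^a=\bar q_j^b$ for all $j\le t$, $\xi\in\Sigma^{t-1}$ and $z\in S$. We call the equivalence classes *$t$-classes*.

On a fully frozen context $(y_1,\dots,y_{t-1})$ we have $y_j^a=y_j$ for all parameters. This has two consequences.

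- **(F1)** For $j<t$, the function $\bar q_j^a$ involves no context token other than $y_j$. Negating $y_j$ changes it by $-2z\bar B^a_{t-j}y_j^\top$. By H3, this change is nonconstant in $z$ for suitable $y_j$.
- **(F2)** We have $q^a_{t-1}-q^a_{t-2}=M^a(z,y_{t-1},y_{t-2})$. In particular, $a\sim_tb$ implies $\bar M^a=\bar M^b$.

### A.3 Computing Modulo an Ideal

Let $\mathcal O$ be the ring of real-analytic germs in $(\theta,\theta')$ at the base point, and let $\mathfrak m$ be its maximal ideal. This local ring is Noetherian. Krull's intersection theorem (Atiyah & Macdonald, 1969, Chapter 10) therefore gives
$$I=\bigcap_{i\ge1}(I+\mathfrak m^i)\quad\text{for every ideal }I.\tag{5}$$

Let $J$ be an ideal containing a power of $\mathfrak m$, and write $[\,\cdot\,]$ for classes in the finite-dimensional algebra $\mathcal O/J$. The class of a germ is a linear function of finitely many of its Taylor coefficients. Hence, if the germ comes from a function jointly analytic in further variables, its class is analytic in those variables. Taking classes commutes with differentiation in them, and with integration against $\psi\,dP$.

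### A.4 A Ring of Exponentials

Let $\mathcal R$ be the integral domain of polynomial functions on $S$, and let $\mathbb K$ be its fraction field. Let $\Lambda\subset\mathcal R$ be a finitely generated additive group of functions with mean zero.

**Lemma A.1.** *The functions $e^q$, $q\in\Lambda$, are linearly independent over $\mathbb K$. Hence $\mathbb K[e^\Lambda]$ is a Laurent polynomial ring, and has unique factorization. If $q_1,\dots,q_k\in\Lambda$ are independent over $\mathbb Q$, $k\ge2$ and $c_j>0$, then $1+\sum_jc_je^{q_j}$ is prime in this ring.*

*Proof.* Suppose there is a relation with nonzero coefficients and distinct exponents. Restrict it to the great circle through two generic points. The coefficients stay nonzero and the differences of exponents stay nonconstant. After a rational parametrization we have $\sum_i\rho_ie^{q_i}=0$ on an interval, with $\rho_i,q_i$ rational in one variable.

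Take such a relation with the fewest terms, normalize its first term to $1$, and differentiate. Minimality forces $\rho_i'+q_i'\rho_i=0$ for the remaining terms, so $e^{q_i}$ is rational. This is impossible, because the nonconstant rational function $q_i$ has a pole on the Riemann sphere.

For primality, extend $q_1,\dots,q_k$ to a basis of $\Lambda\otimes\mathbb Q$. Dividing this basis by a suitable positive integer $m$ gives a basis of a lattice containing $\Lambda$. In the larger Laurent ring, our element is $1+\sum_jc_jT_j^m$. The polynomial $g=1+\sum_{j\ge2}c_jT_j^m$ is nonconstant. It is squarefree because $g-\frac1m\sum_jT_j\partial_jg=1$. Eisenstein's criterion in $T_1$, at a prime factor of $g$, gives irreducibility. The units of both Laurent rings are their monomials, so irreducibility passes to $\mathbb K[e^\Lambda]$. ∎

## B Separation of Heads and Layers

### B.1 Separation of Classes

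**Lemma B.1.** *Let $3\le t\le n$, and let $J$ contain a power of $\mathfrak m$. Let $\sigma_a$ be real numbers, and let $p(z)$ be a row vector of polynomials with coefficients in $\mathcal O$. Suppose that*
$$\Big[\sum_a\sigma_aH^a_t(\xi,z)\,p(z)^\top\Big]$$
*does not depend on $\xi$. Then for every $t$-class $\mathcal C$, every $k\ge0$ and every $\omega=(z,y,y')\in\Omega$,*
$$\Big[\sum_{a\in\mathcal C}\sigma_aM^a(\omega)^k\,(y-y')V^ap(z)^\top\Big]=0.\tag{6}$$

*Proof.* **Step 1: generic contexts.** Choose two contexts $\xi,\tilde\xi$ for which none of the following identities in $z$ holds.

1. $\sum_{j<t}m_j\bar q_j^a$ is constant, at $\xi$ or at $\tilde\xi$, for some head $a$ and some nonzero integer vector $(m_j)$.
2. $\bar q^b_{\pi i}-\bar q^b_{\pi j}=\bar q^a_i-\bar q^a_j$ at $\xi$ for all $i,j\le t$, for some $\pi\in S_t$ and some $a\not\sim_tb$.
3. The equations in item 2 hold with the left side at $\tilde\xi$ and the right side at $\xi$, for some $a,b,\pi$.

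These are countably many analytic conditions on the connected manifold $(\Sigma^{t-1})^2$. We check that each is proper. For items 1 and 3 this follows from (F1).

Suppose that a condition in item 2 held for all contexts. By (F1), for $i\ne j$ its right side depends on exactly the frozen tokens indexed by $\{i,j\}\setminus\{t\}$. So $\pi$ preserves every pair $\{i,j\}$. Since $t\ge3$, it is the identity. Taking $j=t$ gives $a\sim_tb$, a contradiction.

Almost every pair $(\xi,\tilde\xi)$ is therefore allowed.

**Step 2: distinct primes.** Let $\Lambda$ be generated by the mean-zero parts of all $\bar q_j^a$ at $\xi$ and $\tilde\xi$. For a class $\mathcal C$ and $a\in\mathcal C$, put
$$u_j=e^{\bar q_j^a(\xi,\cdot)},\qquad Z_{\mathcal C}=1+\sum_{j<t}u_j .$$
Define $\tilde Z_{\mathcal C}$ in the same way at $\tilde\xi$. By the exclusion of item 1 and Lemma A.1, all these elements are prime in $\mathbb K[e^\Lambda]$, and $u_1,\dots,u_{t-1}$ are algebraically independent over $\mathbb K$.

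If two such primes differ by a unit, multiplication by that unit matches their $t$ terms. Taking ratios of terms gives the equations in item 2 or 3. So $Z_{\mathcal C}$ is associate to no other $Z_{\mathcal C'}$ and to no $\tilde Z_{\mathcal C'}$.

**Step 3: freeing the attention weights.** Put $\nu_j^a=q_j^a-\bar q_j^a\in\mathfrak m$. For $\alpha\in\mathbb R^t$ with $\sum_j\alpha_j=1$, define
$$\Gamma_{\mathcal C}(\xi,z,\alpha)=\Bigg[\sum_{a\in\mathcal C}\sigma_a\frac{\sum_j\alpha_je^{\nu_j^a}\,y_j^aV^ap(z)^\top}{1+\sum_j\alpha_j(e^{\nu^a_j}-1)}\Bigg].$$
The exponential and geometric series terminate modulo $J$. Hence $\Gamma_{\mathcal C}$ is polynomial in $(z,\alpha)$ and analytic in $\xi$. At $\alpha=(u_1,\dots,u_{t-1},1)/Z_{\mathcal C}$ it equals the contribution of $\mathcal C$ to the sum in the hypothesis.

Fix one coordinate in a basis of $\mathcal O/J$. That contribution has the form $Q(u)/Z_{\mathcal C}^m$, with $Q\in\mathbb K[u]$ of degree at most $m$. Choose $m\ge0$ minimal.

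Equate the sums at $\xi$ and $\tilde\xi$. Every other term has denominator coprime to $Z_{\mathcal C}$. If $m>0$, it follows that $Z_{\mathcal C}$ divides $Q$ in $\mathbb K[e^\Lambda]$.

This ring is free over $\mathbb K[u^{\pm1}]$, with a basis of coset representatives containing $1$. So the divisibility holds in $\mathbb K[u^{\pm1}]$. It then holds in $\mathbb K[u]$, because $Z_{\mathcal C}$ has constant term $1$. Cancelling $Z_{\mathcal C}$ contradicts minimality.

Thus $m=0$ and $Q\in\mathbb K$. Since the $u_j$ are algebraically independent, $\Gamma_{\mathcal C}$ does not depend on $\alpha$. This holds for a dense set of $\xi$, and therefore for all $\xi$.

**Step 4: moments.** Take a frozen context with $y_{t-1}=y$ and $y_{t-2}=y'$. For real $u$ near $0$, set $\alpha_{t-1}=u/(1+u)$, $\alpha_{t-2}=1/(1+u)$, and all other $\alpha_j=0$. Write
$$\beta_a=M^a(\omega)-\bar M^a(\omega),\qquad v_a=(y-y')V^ap(z)^\top .$$
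By (F2), $\beta_a=\nu^a_{t-1}-\nu^a_{t-2}$. Subtracting the value of $\Gamma_{\mathcal C}$ at $u=0$ gives
$$\Big[\sum_{a\in\mathcal C}\sigma_a\frac{ue^{\beta_a}}{1+ue^{\beta_a}}\,v_a\Big]=0 .$$
The coefficient of $u^m$ yields $[\sum_{a\in\mathcal C}\sigma_ae^{m\beta_a}v_a]=0$ for all $m\ge1$. This is a polynomial in $m$, since each $[\beta_a]$ is nilpotent. So $[\sum_{a\in\mathcal C}\sigma_a\beta_a^kv_a]=0$ for all $k\ge0$. By (F2), the number $\bar M^a(\omega)$ is the same throughout $\mathcal C$. The binomial theorem now gives (6). ∎

### B.2 No Mixing of Depths

**Lemma B.2.** *If $a\sim_nb$, then $a$ and $b$ have the same layer index, whether they belong to the same model or not.*

*Proof.* We may assume $L\ge2$, so that $n\ge5$.

Define the *$t$-history* of a layer as the following function on $t$-classes. Its value at $\mathcal C$ is the sum of $\bar V^i$ over the heads $i\in\mathcal C$ that lie in earlier layers of the same model.

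Say that a layer *charges* a class if its own heads in that class have a nonzero sum of $\bar V^i$. By H4 and (F2), every layer charges some $t$-class, for each $3\le t\le n$.

**Claim 1.** *If $t\ge4$ and $a\sim_tb$, the layers of $a$ and $b$ have the same $(t-1)$-history.*

Frozen contexts show that $g(z,y)=\bar s_1(z,y)-\bar s_0(z,z)$ is the same function on $S\times S$ for both heads. It is affine in $y$, so it is the same on $S\times\mathbb R^d$. By H3 there is $z_0$ for which $g(z_0,\cdot)$ has gradient $c_0\ne0$. The identity $\bar q^a_{t-1}=\bar q^b_{t-1}$ at $z_0$ gives
$$(\bar y^a_{t-1}-\bar y^b_{t-1})\,c_0^\top=0\quad\text{for all contexts.}$$

Apply (4) to token $t-1$ and take the coefficient of $w$. This gives the hypothesis of Lemma B.1 at position $t-1$, with $J=\mathfrak m$, $p(z)=c_0\Pi_z$ and
$$\sigma_i=\mathbf 1\{i\text{ precedes }a\}-\mathbf 1\{i\text{ precedes }b\}.$$
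Here "precedes" means "lies in an earlier layer of the same model".

Let $W$ be the difference of the two histories at some class. The case $k=0$ of (6) says that $(y-y')Wp(z)^\top=0$ on $\Omega$. The vectors $y-y'$ span $\mathbb R^d$. So do the vectors $p(z)=c_0-(c_0z^\top)z$: taking $z\perp c_0$ gives $c_0$, and then the span contains every $z$ not orthogonal to $c_0$. Hence $W=0$.

**Claim 2.** *If layers $l<l'$ of one model have the same $t$-history, then $l'-l\ge2^{t-2}$.*

The heads of layers $l,\dots,l'-1$ have total $\bar V$ equal to zero on every $t$-class. Let $k=l+\lfloor(l'-l)/2\rfloor$. A class charged by layer $k$ must also meet another layer $k'$ in this range, and $1\le|k-k'|\le(l'-l)/2$. This proves the case $t=3$.

For $t\ge4$, Claim 1 shows that $k$ and $k'$ have the same $(t-1)$-history. By induction $|k-k'|\ge2^{t-3}$, which proves Claim 2.

**Conclusion.** By H1, $2^{n-4}\ge L$. Claim 2 shows that the layers of each model have pairwise different $(n-2)$-histories. By Claim 1, each $(n-1)$-class meets at most one layer of each model.

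Let $a\sim_nb$. Their layers have the same $(n-1)$-history. Take a layer $k$ preceding $a$, and an $(n-1)$-class that it charges. The common history is nonzero at this class, because no other layer of that model meets it. So the class meets a layer $k'$ preceding $b$.

By Claim 1, $k$ and $k'$ have the same $(n-2)$-history. The map $k\mapsto k'$ is therefore injective, and the layer index of $a$ is at most that of $b$. Exchanging $a$ and $b$ gives equality. ∎

### B.3 Linear Control of Layerwise Moments

From now on, $\sigma_a=1$ for the heads of $\theta$ and $\sigma_a=-1$ for those of $\theta'$. For $\omega=(z,y,y')$, put $\rho_\omega(W)=(y-y')W\Pi_zc^\top$, where $c$ is the readout of $\theta$.

**Proposition B.3.** *There are a finite family $\Psi$ and a constant $C$ with the following property. For every $(\theta,\theta')\in K^2$, the heads can be partitioned into clusters. Each cluster $\mathcal U$ has a single layer index, contains at most $r$ heads of each model, and satisfies*
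$$\Big|\sum_{a\in\mathcal U}\sigma_aM^a(\omega)^k\rho_\omega(V^a)\Big|\le C\varepsilon(\theta,\theta')\qquad(\omega\in\Omega,\ 0\le k\le2r-1).\tag{7}$$

*Proof.* By compactness, it suffices to work near one base point and then take the union of finitely many families $\Psi$.

Group the heads by layer index and by $\bar M^a$. The size bound is the definition of $r$. By (F2) and Lemma B.2, each cluster is a union of $n$-classes.

Let $I\subset\mathcal O$ be generated by the germs of $\int(F_\theta-F_{\theta'})\psi\,dP$, over all test functions $\psi$. Let $J=I+\mathfrak m^i$. Then $\int[F_\theta-F_{\theta'}]\psi\,dP=0$ for all $\psi$. By H2, the analytic function $[F_\theta-F_{\theta'}]$ vanishes on a set of positive Lebesgue measure. It therefore vanishes on all of $\Sigma^n$.

Apply (4) at $t=n$. The constant term gives $[c]=[c']$. The coefficient of $w$ then gives the hypothesis of Lemma B.1 with $p(z)=c\Pi_z$. Summing (6) over the classes in $\mathcal U$ shows that the sum in (7) lies in $J$. Since $i$ was arbitrary, (5) shows that it lies in $I$.

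Each element of $I$ is a finite combination of generators with analytic coefficients. Near the base point it is therefore bounded by $C\varepsilon$, for some finite $\Psi$.

As $\omega$ varies, the sums in (7) span a finite-dimensional space of polynomials in $(\theta,\theta')$. Choose a basis from among them. Their coordinates in this basis are continuous on the compact set $\Omega$. So one neighborhood, one family and one constant serve all $\omega$. ∎

## C Proof of Theorem 3.2

Put $m=2r-1$ and $\varepsilon=\varepsilon(\theta,\theta')$. All constants are uniform on $K^2$, where $\varepsilon$ is bounded.

### C.1 Interpolation Within a Cluster

Fix a cluster $\mathcal U$ and a $d\times d$ matrix $W$. Call $\omega$ *adapted to $W$* if, for all $a,b\in\mathcal U$,
$$|M^a(\omega)-M^b(\omega)|\ge\gamma\|M^a-M^b\|,\qquad|\rho_\omega(V^a)|\ge\gamma\|V^a\|,\qquad|\rho_\omega(W)|\ge\gamma\|W\| .$$

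Adapted points exist with a uniform $\gamma>0$. To see this, discard the zero elements among $M^a-M^b$, $V^a$ and $W$, and scale the others to unit norm. Each gives a nonzero analytic function on the connected manifold $\Omega$. For $\rho_\omega$ this uses the two spanning statements in Claim 1. At some $\omega$ none of these functions vanishes. The maximum over $\omega$ of their smallest absolute value is thus positive. It depends continuously on $c$ and on boundedly many unit vectors, which range over a compact set.

Put $\lambda_a=M^a(\omega)$. For adapted $\omega$ and smooth $\chi:\mathbb R\to\mathbb R$,
$$\Big|\sum_{a\in\mathcal U}\sigma_a\chi(\lambda_a)\rho_\omega(V^a)\Big|\le C\varepsilon\|\chi\|_{C^m}.\tag{8}$$
Indeed, interpolate $\chi$ at the distinct nodes $\lambda_a$ by a polynomial of degree at most $2r-1$. The nodes are bounded, and the divided differences are at most $\|\chi\|_{C^m}$. Newton's formula bounds the coefficients by $C\|\chi\|_{C^m}$, so (7) applies.

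The rest of this appendix uses the value of $m$ only through (8).

**Lemma C.1.** *Let $U\subset\mathcal U$ and $0<\delta\le1$. Suppose that $\|M^a-M^b\|\ge\delta$ whenever $a\in U$ and $b\in\mathcal U\setminus U$. Then*
$$\Big\|\sum_{a\in U}\sigma_aV^a\Big\|\le C\varepsilon\delta^{-m}.$$
*If $U=\{a,b\}$, then also $\|M^a-M^b\|\,\|V^a\|\le C\varepsilon\delta^{-m}$.*

*Proof.* Take $\omega$ adapted to $\sum_{a\in U}\sigma_aV^a$. The nodes of $U$ are at least $\gamma\delta$ from the other nodes. A mollified indicator $\chi$ equals $1$ on the former and $0$ on the latter, with $\|\chi\|_{C^m}\le C\delta^{-m}$ and uniformly bounded support. Then (8) gives the first bound.

For the second, take $\omega$ adapted to $V^a$, construct $\chi$ in the same way, and apply (8) to $\chi(\lambda)(\lambda-\lambda_b)$. ∎

### C.2 Proof of the Hölder Bound (1)

The difference $\mu_l(\theta)-\mu_l(\theta')$ is the sum over the clusters of layer $l$ of $\nu=\sum_{a\in\mathcal U}\sigma_aV^a\delta_{M^a}$.

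Choose a rooted minimum spanning tree on $\mathcal U$ for the lengths $\|M^a-M^b\|$. For an edge from $a$ to its child $b$, let $U_b$ be the subtree rooted at $b$. Telescoping gives
$$\int\varphi\,d\nu=\varphi(M^{\rm root})\sum_{i\in\mathcal U}\sigma_iV^i+\sum_{a\to b}\big(\varphi(M^b)-\varphi(M^a)\big)\sum_{i\in U_b}\sigma_iV^i .$$
The first term is $O(\varepsilon)$, by Lemma C.1 with $U=\mathcal U$ and $\delta=1$. Edges of length zero contribute nothing.

For any other edge, put $\delta=\min(1,\|M^a-M^b\|)$. Minimality of the tree shows that $U_b$ is at distance at least $\delta$ from its complement. By Lemma C.1 and boundedness of the $V^i$, the edge contributes at most
$$C\delta\min(1,\varepsilon\delta^{-m})\le C\varepsilon^{1/m}.$$
Summing over edges and clusters proves (1). ∎

### C.3 Proof of the Orbit Bound (2)

Put $\Delta=\Delta_l(\theta)$ and $\eta=\varepsilon\Delta^{-m}$. Since $D_l$ is bounded on $K^2$, we may assume that $\eta$ is below a small constant. By H5, the norms $\|V^a\|$ are bounded below.

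**Matching the heads.** Every head $a$ of $\theta$ in layer $l$ has, in its cluster, a head $\pi a$ of $\theta'$ with $\|M^a-M^{\pi a}\|<\Delta/3$. Otherwise Lemma C.1 with $U=\{a\}$ would give $\|V^a\|\le C\eta$.

By separation, $\pi$ is injective, and hence bijective. The pair $\{a,\pi a\}$ is then at distance at least $\Delta/3$ from all other heads with layer index $l$. Lemma C.1 gives
$$\|V^a-V^{\pi a}\|+\|M^a-M^{\pi a}\|=O(\eta).$$
In particular, $B_1$ and $B_2$ agree to within $O(\eta)$ on matched heads.

**Matching the factors.** Let $E,T,E',T'$ range over a compact set of matrices with full column rank, and suppose that $ET^\top=E'T'^\top+O(\eta)$. Put $A_0=E^+E'$, where $E^+$ is the pseudoinverse.

Multiplying by $I-EE^+$ on the left and by a right inverse of $T'^\top$ on the right gives $E'=EA_0+O(\eta)$. Hence $A_0$ and $A_0^{-1}$ are bounded for small $\eta$. Multiplying the original relation by $E^+$ gives $A_0T'^\top=T^\top+O(\eta)$.

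Applied to $V=W_VW_O$, this supplies the value–output gauge matrix. Applied to $B_1$ and $B_2$, it gives the same matrix $A_0=W_Q^+W_Q'$ both times, with
$$W_Q'=W_QA_0+O(\eta),\qquad A_0R^\tau W_K'^\top=R^\tau W_K^\top+O(\eta)\quad(\tau=1,2).$$
Multiply the equation for $\tau=1$ by $R$ and subtract the one for $\tau=2$. This gives $(RA_0-A_0R)RW_K'^\top=O(\eta)$, so $RA_0-A_0R=O(\eta)$.

Let $A$ be the orthogonal projection of $A_0$ onto the kernel of the fixed linear map $A\mapsto RA-AR$. Then $A=A_0+O(\eta)$, and $A\in\mathcal C_R$ has bounded inverse. It follows that
$$W_Q'=W_QA+O(\eta),\qquad W_K'=W_KA^{-\top}+O(\eta).$$
These matrices and $\pi$ define an element of $G$, and $D_l(\theta,\theta')=O(\eta)$. ∎

## D Optimality and Extensions

### D.1 Proof of Theorem 3.3

Start from a parameter satisfying H5, with $c\ne0$ and zero attention biases. Choose it so that within each layer the score circuits are distinct and the $V^a$ are pairwise nonproportional. Let $(W_Q,W_K,W_V,W_O)$ be the first head of layer $l$, with invariants $M$ and $V$. Put
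$$t_i=i\ \ (1\le i<2r),\qquad t_{2r}=4r,\qquad \beta_i=\prod_{j\ne i}|t_i-t_j|^{-1}.$$
Replace the first $r$ heads of layer $l$ by the heads
$$\big((1+\delta t_i)W_Q,\ W_K,\ W_V,\ \beta_iW_O\big),$$
using odd $i$ for $\theta_\delta$ and even $i$ for $\theta'_\delta$.

For small $\delta_0$, these parameters with $0\le\delta\le\delta_0$ form a compact set of multiplicity $r$ that satisfies H3 and H5. It satisfies H4 because every $\beta_i$ is positive.

Let $g(u)$ be the output of the original head with its scores multiplied by $1+u$. The two attention layers differ by a multiple of a divided difference:
$$\sum_{i=1}^{2r}(-1)^i\beta_i\,g(\delta t_i)=\delta^{2r-1}\,g[\delta t_1,\dots,\delta t_{2r}]=O(\delta^{2r-1}).$$
The bound is uniform because normalized tokens lie in the unit ball. All other sublayers are common to both models and globally Lipschitz, as is the readout. This proves item 1.

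The atom at $(1+\delta t_1)M$ has mass $\beta_1V$ and lies at distance at least $\delta/C$ from all other atoms. A tent function centered there proves item 2.

For $r\ge2$ we have $\Delta_l(\theta_\delta)\asymp\delta$. Also $\beta_{2r}<\beta_i$ for $i<2r$, because $4r-j>|i-j|$ when $i,j<2r$. So the matrix $\beta_{2r}V$ of $\theta'_\delta$ stays a fixed distance from every $V^a$ in layer $l$ of $\theta_\delta$. The group $G$ only permutes these products, and multiplication is Lipschitz on bounded sets. This proves item 3. ∎

### D.2 Proof of Corollary 3.4

Complete the layer to a one-block model with $f_1=0$ and a fixed $c\ne0$. In Proposition B.3, generate $I$ instead from the coordinates of the last row of $\mathrm{MHA}_\theta-\mathrm{MHA}_{\theta'}$. As before, this row vanishes modulo $J$ at every input.

Now $F_\theta(X)$ is a fixed analytic function of $x_n+\mathrm{MHA}_\theta(\mathcal N(X))_n$. Thus $F_\theta-F_{\theta'}$ is a combination of those row differences with analytic coefficients, and $[F_\theta-F_{\theta'}]=0$. The rest of the proof is unchanged. ∎

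### D.3 Proof of Theorem 4.1

**Upper bound.** In Proposition B.3, generate $I$ from the coordinates of $x_n^{\rm out}(\theta)-x_n^{\rm out}(\theta')$. This vector is a signed sum of updates, so it is analytic on $\Sigma^n$ and vanishes there modulo $J$. Freeze the last token and apply Lemma B.1 with constant $p$. The same argument gives the vector form of (7):
$$\sum_{a\in\mathcal U}\sigma_a\lambda_a^k\,(y-y')V^a=O(\varepsilon)\qquad(0\le k\le r).\tag{9}$$

Let $Z(\lambda)=\prod_b(\lambda-\lambda_b)$, where $b$ runs over the heads of $\theta'$ in $\mathcal U$. Its degree is at most $r$, and its coefficients are bounded. By (9),
$$\sum_{a\in\mathcal U,\ \sigma_a=1}Z(\lambda_a)\,(y-y')W_V^aW_O^a=O(\varepsilon).$$
Since $W_O$ has full row rank on the compact set $K$, each summand is $O(\varepsilon)$. For adapted $\omega$, the norms $|(y-y')V^a|$ are bounded below. Hence $Z(\lambda_a)=O(\varepsilon)$ for all $a\in\mathcal U$.

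Let $\chi_0$ be the Hermite interpolant of $\chi$ at the roots of $Z$, with $\chi_0=0$ if there are none. Its degree is less than $r$, and its coefficients are $O(\|\chi\|_{C^r})$. The remainder formula gives $|\chi-\chi_0|\le|Z|\,\|\chi\|_{C^r}$. Applying (9) to $\chi_0$ and bounding the remainder proves (8) with $m=r$. Appendix C then gives both bounds.

**Optimality.** Let $hd_v\le d$, and start as in Appendix D.1 with every stacked $W_O$ of full row rank. Choose $2r$ distinct reals $t_1,\dots,t_r,t'_1,\dots,t'_r$, and let $\ell_j$ be the Lagrange basis at the $t'_j$.

Give the first $r$ heads of layer $l$ the matrices $W_K,W_V$ of the first head. In $\theta_\delta$, head $i$ has query $(1+\delta t_i)W_Q$ and keeps its output matrix $W_O^i$. In $\theta'_\delta$, head $j$ has query $(1+\delta t'_j)W_Q$ and output matrix $\sum_i\ell_j(t_i)W_O^i$.

The matrix $(\ell_j(t_i))$ is invertible, so full row rank is preserved, and H3–H5 hold for small $\delta\ge0$. The difference of the two layers is a sum of Lagrange interpolation errors on an interval of length $O(\delta)$. It is therefore $O(\delta^r)$.

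Item 2 follows as before. No $\ell_j(t_i)$ vanishes, so for $r\ge2$ each modified product $V$ of $\theta'_\delta$ differs from all those in layer $l$ of $\theta_\delta$, by an amount independent of $\delta$. This gives item 3. ∎

### D.4 Proof of Corollary 4.2

In Appendix C.3, the column spaces of $W_V$ for matched heads are $O(\eta)$ apart. By compactness, those of different groups are uniformly separated. For small $\eta$, the permutation $\pi$ therefore maps groups onto groups.

The value gauge matrix $W_V^+W_V'$ is then common to each group. The relations $W_K'=W_KA^{-\top}+O(\eta)$ show that the matrices $A$ within a group differ by $O(\eta)$. Replacing them by any one of them preserves the bound. ∎

### D.5 Proof of Corollary 5.1

Over a finite $N^{-1}$-net of $K$, choose $\hat\theta$ to minimize
$$\max_{\psi\in\Psi}\Big|\frac1N\sum_iY_i\psi(X_i)-\int F_{\hat\theta}\,\psi\,dP\Big| .$$
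The finitely many empirical means have variance $O(1/N)$, and the integrals are Lipschitz in the parameter. Hence $\mathbb E\,\varepsilon(\hat\theta,\theta)=O(N^{-1/2})$. Bound (1) and Jensen's inequality give the stated rate.

For the lower bound, take the pair of Theorem 3.3 with $\delta=N^{-1/(4r-2)}$. The Kullback–Leibler divergence between the two sample laws is
$$\tfrac N2\|F_{\theta_\delta}-F_{\theta'_\delta}\|_{L^2(P)}^2=O(1).$$
When this divergence is bounded, every test between the two laws has worst-case error probability bounded below by a positive constant (Tsybakov, 2009, Theorem 2.2). The two head measures are at least $\delta/C$ apart. So every estimator has risk at least a constant multiple of $\delta$ at one of the two parameters. ∎
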